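\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\phi}{\varphi}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\wa}[1]{\norm{#1}_{\mathrm{W}}}
\newcommand{\sa}[1]{\norm{#1}_{\mathrm{S}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Vitushkin's variations control average Lipschitz,\\ uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elperin and Kontorovich showed that on the unit interval, the variation of a function lies between its weak and strong average-Lipschitz seminorms, up to a factor of $2$. In several variables, total variation no longer controls the weak average. We prove that Vitushkin's variations $V_1,V_2,\ldots$, which count the components of level sets on random sections, do control it, with no loss in the dimension. The local slope $\La_f$ of every continuous $[0,1]$-valued function satisfies $\mu(\La_f>t)\le C\sum_j V_j(f)t^{-j}$, where $C$ is an absolute constant. Here $\mu$ is the uniform distribution on a cube, Lebesgue measure, or (with curved sections and $t\ge1$) the standard Gaussian measure. The same argument bounds the strong average of a locally Lipschitz function by its gradient and its higher variations. As an application, under Gaussian-smoothed inputs, a polynomial or ReLU network followed by a link of bounded variation has a weak average bounded independently of its coefficients and of the number of inputs.
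\end{abstract}

\section{Introduction}

The {\em local slope} of a real function $f$ on a metric probability space $(\Omega,\rho,\mu)$ is
\[
\La_f(x)=\sup_{y\ne x}\frac{|f(x)-f(y)|}{\rho(x,y)},
\]
and its supremum over $x$ is the Lipschitz constant of $f$. Ashlagi, Gottlieb and Kontorovich \cite{AGK} proposed to average it instead. Their {\em strong} and {\em weak} averages are
\[
\sa{f}=\int\La_f\d\mu,
\qquad
\wa{f}=\sup_{t>0}\,t\,\mu(\La_f\ge t).
\]
Either one can replace the Lipschitz constant in generalization bounds \cite{AGK,HKK23,HKK24}. To benefit from this, one needs to know which functions have a small average. For $[0,1]$ with the uniform distribution, Elperin and Kontorovich \cite{EK} gave an answer in terms of the variation $V(f)$:
\begin{equation}\label{eq:EK}
\tfrac12\wa{f}\le V(f)\le\sa{f}.
\end{equation}
Thus a bounded function that changes direction only a few times is weakly average Lipschitz, however steep it may be.

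The difficulty of finding a multivariate substitute for $V(f)$ is discussed in \cite[Section 1.2]{AGK}. The obvious candidate, $\int|\nabla f|$, fails already on the square. If $f$ consists of $N$ narrow spikes of height $1$ on a regular grid, then $\wa{f}$ is of order $\sqrt N$, while $\int|\nabla f|$ tends to $0$ with the width of the spikes. A random line misses the spikes, but a two-dimensional section sees each of them as a component of a level set. Considerations of this kind led Kronrod \cite{Kronrod} and Vitushkin \cite{Vitushkin} to assign several variations to a function, one for each dimension of section. We show that these yield a version of \eqref{eq:EK} whose constants do not depend on the dimension.

We treat three settings together, all with the Euclidean distance and with $n\ge1$ arbitrary.
\begin{itemize}
\item[(U)] $\mu$ is uniform on $[0,1]^n$. We extend functions by reflection to the flat torus $\Omega=(\R/2\Z)^n$, with its uniform distribution. This does not change the distribution of $\La_f$.
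\item[(L)] $\mu$ is Lebesgue measure on $\Omega=\R^n$.
\item[(G)] $\mu$ is the standard Gaussian measure on $\Omega=\R^n$.
\end{itemize}
A {\em random section} with $j$ parameters through $x$ is the map $X:\R^j\to\Omega$ given by
\begin{align*}
X(z)&=x+\sum_{i=1}^j z_ig_i &&\text{in (U) and (L)},\\
X(z)&=\sum_{I\subseteq[j]}g_I\prod_{i\in I}\sin z_i\prod_{i\notin I}\cos z_i,\quad g_\emptyset=x, &&\text{in (G)},
\end{align*}
where the $g_i$ and the $g_I$, $I\neq\emptyset$, are independent standard Gaussian vectors in $\R^n$. We write $\P_x$ for the law of $X$, put $\P=\int\P_x\d\mu(x)$, and let $\E$ denote integration against $\P$. In (L) the measure $\P$ is only $\sigma$-finite.

Let $A,B\subseteq\Omega$ be closed and let $T\subset\R^j$ be a product of bounded intervals. Denote by $b(T;A,B)$ the number of compact connected components of $T\cap X^{-1}(A)$ that are disjoint from $X^{-1}(B)$. We set
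\begin{equation}\label{eq:Vdef}
N_j(A,B)=\sup_Q\frac{\E\, b(Q;A,B)}{|Q|},
\qquad
V_j(A,B)=\frac{(2\pi)^{j/2}}{j!}N_j(A,B),
\end{equation}
where $Q$ ranges over the bounded open boxes in $\R^j$. In particular, $V_0(A,B)=\mu(A\setminus B)$. The set $B$ is needed only in the proofs, and we omit it when it is empty. The $j$th {\em variation} of a continuous $f:\Omega\to[0,1]$ is
\[
V_j(f)=\int_0^1V_j\big(f^{-1}(s)\big)\d s,\qquad j\ge1.
\]

In (L) these are Vitushkin's variations, indexed by the dimension of the section. Indeed, for compact $A$ and $j\le n$, Fubini's theorem gives
\begin{equation}\label{eq:classical}
V_j(A)=\binom nj\frac{\kappa_n}{\kappa_{n-j}}\int\!\!\int_{E^\perp}b_0\big(A\cap(y+E)\big)\d y\d E.
\end{equation}
Here $E$ is a uniformly random $j$-dimensional subspace, $b_0$ counts components, and $\kappa_j$ is the volume of the unit ball of $\R^j$. In (U) and (L) we have $V_j=0$ for $j>n$. In all three settings, the first variation is twice the usual one: $V_1(f)=2\int|\nabla f|\d\mu$ for locally Lipschitz $f$. We therefore write
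\[
V(f)=\tfrac12V_1(f),
\qquad
K(f)=\max\Big\{1,\ \sup_{j\ge2}V_j(f)^{1/j}\Big\}.
\]
Throughout, $C$ and $c$ denote positive absolute constants. They never depend on $n$.

\begin{theorem}\label{thm:main}
In {\rm(U)} and {\rm(G)}, every continuous $f:\Omega\to[0,1]$ satisfies
\[
\wa{f}\le C\big(V(f)+K(f)\big)
\qquad\text{and}\qquad
V(f)\le\sa{f}.
\]
\end{theorem}

The first inequality is a consequence of the following tail bound, which is our principal result.

\begin{theorem}\label{thm:tail}
Let $f:\Omega\to[0,1]$ be continuous. For all $t>0$ in {\rm(U)} and {\rm(L)}, and for all $t\ge1$ in {\rm(G)},
\[
\mu(\La_f>t)\le C\sum_{j\ge1}\frac{V_j(f)}{t^j}.
\]
\end{theorem}

On $[0,1]$ only the first term is present, and we recover the left half of \eqref{eq:EK} for continuous functions, up to the constant. On $[0,1]^n$, each of the $n$ terms is necessary and has the right coefficient up to an absolute factor (Section~\ref{sec:tail}). Finiteness of the variations is only a sufficient condition for $\wa f<\infty$, as \cite{EK} shows for $n=1$.

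Kronrod and Vitushkin proved that a function with finite variations is differentiable almost everywhere \cite{Kronrod,Vitushkin,Ivanov}. By Stepanov's theorem, this amounts to $\La_f<\infty$ almost everywhere, so Theorem~\ref{thm:tail} is a quantitative form of their result. The classical quantitative tool is Vitushkin's bound on the covering numbers of a set \cite[Theorem 3.5]{YC}. Its constant depends on $n$, and the estimate for it in \cite[Remark 3.3]{BL} exceeds $n!$.

The proof also gives a partial converse to the inequality $V(f)\le\sa f$.

\begin{theorem}\label{thm:strong}
In {\rm(U)} and {\rm(G)}, let $f:\Omega\to[0,1]$ be locally Lipschitz, with $K=K(f)<\infty$. Then
\[
\sa{f}\le C\Big(K+\int|\nabla f|\log\Big(e+\frac{|\nabla f|}{K}\Big)\d\mu\Big).
\]
Moreover, for $1<p<2$ there is a $C_p$, depending only on $p$, such that
\[
\norm{\nabla f}_{L^p(\mu)}\le\norm{\La_f}_{L^p(\mu)}\le C_p\big(\norm{\nabla f}_{L^p(\mu)}+K\big).
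\]
The last inequality fails for $p=2$, already on the square.
\end{theorem}

Finally, the variations can be estimated by counting, with no reference to the size of any derivative. A {\em ReLU network} with hidden widths $w_1,\ldots,w_D$, $D\ge1$, is a composition of arbitrary affine maps $\R^n\to\R^{w_1}\to\cdots\to\R^{w_D}\to\R$, in which $a\mapsto\max(a,0)$ is applied to each coordinate between consecutive maps.

\begin{theorem}\label{thm:models}
Let $\mu$ be the law of $Y+\sigma g$, where $\sigma>0$, $g$ is a standard Gaussian vector in $\R^n$, and $Y$ is any random vector independent of $g$. Let $\phi:\R\to\R$ have finite variation $V_{-\infty}^\infty(\phi)$, and let $G:\R^n\to\R$.
\begin{enumerate}
\item If $G$ is a polynomial of degree $k\ge1$, then $\wa{\phi\circ G}\le Ck\,V_{-\infty}^\infty(\phi)/\sigma$.
\item If $G$ is a ReLU network with hidden widths $w_1,\ldots,w_D$, then
\[
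\wa{\phi\circ G}\le C^Dw_1\cdots w_D\,V_{-\infty}^\infty(\phi)/\sigma.
\]
\end{enumerate}
For $Y=0$, these bounds are tight up to the factors $C$ and $C^D$.
\end{theorem}

For example, $\phi$ may be a sigmoid, a clipping or a threshold. No bound independent of the coefficients holds for the Lipschitz constant or for the strong average, as a steep sigmoid of one coordinate shows.

When $\phi$ is a threshold, the weak average measures the tubes around a single level set, and these have been studied extensively. Basu and Lerario \cite{BL} treat algebraic sets, and Lezeau and Lotz \cite{LL} treat Pfaffian hypersurfaces and neural networks. In Gaussian space, Kane \cite{Kane} proved that polynomial thresholds have surface area $O(k)$, which corresponds to the limit $t\to\infty$. A dimension-free tube bound of order $k^3$ follows from \cite[Lemma 1.6]{KM}, and one for ellipsoids is proved in \cite{Zhilova}. The local slope of a real-valued function involves all levels and all scales at once. Adding up tube bounds costs $V_1(f)/t$ at each of infinitely many scales, and in general metric spaces such bounds do not control the weak average at all (see the remark in Section~\ref{sec:main}). The main step of our proof, Lemma~\ref{lem:visible}, removes this loss.

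\paragraph{Notation.}
We write $[j]=\{1,\ldots,j\}$, $d_A$ for the distance to $A$, and $A^r=\{d_A\le r\}$. Thus $\{x\}^r$ is a closed ball. The volume of $Q\subset\R^j$ is $|Q|$, and $V_a^b$ is the variation of a univariate function on $[a,b]$. The norm and inner product of $L^2(\mu)$ are $\norm{\cdot}_2$ and $\langle\cdot,\cdot\rangle$. For closed $A$ we put
\[
H_A(r)=\sum_{j\ge2}(2r)^jV_j(A).
\]

\section{Proofs}

We will show that from most points within distance $r$ of a closed set $A$, a nearby random curve of parameter length $O(r)$ meets $A$ with constant probability. The exceptional points have measure $O(H_A(r))$. This is of second order in $r$, so it can be summed over all levels and scales. At the remaining points, a large slope forces a large variation along random curves, and a maximal inequality applies, as it does in \cite{EK}.

We start by recording some properties of sections. In (G), the one-parameter section is the Maurey--Pisier rotation \cite{Pisier}, on which Kane \cite{Kane} counted sign changes. The general section is a Gaussian field with covariance $\prod_i\cos(z_i-z_i')$ times the identity.

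In all three settings, $\P$ is invariant under translations of the parameters, and each $\P_x$ is invariant under their permutations and sign changes. Freezing some of the parameters leaves a section in the others. The point $X(z)$ has law $\mu$, and given $X(z)$, each $\partial_iX(z)$ is a standard Gaussian vector.

Let $P_\tau\psi(x)$ be the mean of $\psi(x+\sqrt\tau g)$ in (U) and (L), and the mean of $\psi(e^{-\tau/2}x+\sqrt{1-e^{-\tau}}g)$ in (G), where $g$ is standard Gaussian. Then $P_\tau=e^{-\tau\mathcal L}$ for a nonnegative self-adjoint operator $\mathcal L$ on $L^2(\mu)$. Differentiating the Gaussian density shows that
\begin{equation}\label{eq:smooth}
P_\tau\psi\text{ is }\frac1{2\sqrt\tau}\text{-Lipschitz whenever }0\le\psi\le1.
\end{equation}
Furthermore,
\begin{equation}\label{eq:twopoint}
\text{under $\P_x$, the law of $X(z)$ is $P_{\tau(z)}(x,\cdot)$, where $\tau(z)\ge|z|^2$.}
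\end{equation}
In (G) this requires all $|z_i|<\pi/2$, and then $\tau(z)=-2\sum_i\log\cos z_i$.

A compact component of a locally compact metric space has a base of compact open neighborhoods. This gives two descriptions of $b=b(T;A,B)\in\{0,1,\ldots,\infty\}$.
\begin{itemize}
\item[(a)] $b$ is the dimension of the space $\mathcal H(T)$ of compactly supported, locally constant real functions on $T\cap X^{-1}(A)$ that vanish on $X^{-1}(B)$.
\item[(b)] $b\ge q$ if and only if there are disjoint relatively open $O_1,\ldots,O_q\subseteq T$, with compact closures in $T$, such that each $O_i$ meets $X^{-1}(A)$, its relative boundary misses $X^{-1}(A)$, and its closure misses $X^{-1}(B)$.
\end{itemize}
The $O_i$ may be taken from a fixed countable family, so all the counts below are measurable.

Our first lemma bounds the growth of the relative variations under dilation. Cutting along hyperplanes is a familiar device in bounds of Vitushkin type \cite{FY}, as is the Mayer--Vietoris sequence in nodal counting \cite{BPPPSS}. Here we cut in one parameter at a time, and approximate the ball by a sum of many short segments.

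\begin{lemma}\label{lem:dilate}
For closed $A,B$, all $j\ge0$ and $0\le s<r$,
\[
V_j(A^s,B^s)\le\sum_{l\ge0}\binom{j+l}{j}r^l\,V_{j+l}(A,B).
\]
In particular,
\begin{equation}\label{eq:H}
\sum_{j\ge2}r^jV_j(A^s)\le H_A(r).
\end{equation}
\end{lemma}

\begin{proof}
{\em Cutting.} Fix $h>0$ and abbreviate $b(T)=b(T;A,B)$. Define
\[
\alpha(i,j)=\sup_Q|Q|^{-1}\,\E\, b(Q\times[0,h]^i),
\]
with $Q$ ranging over bounded open boxes in $\R^j$. Let $T=Q\times[0,h]^i$ and $q\ge1$. Consider the linear map
\[
\bigoplus_{l=1}^q\mathcal H\big(T\times[(l-1)h,lh]\big)\longrightarrow\bigoplus_{l=0}^q\mathcal H\big(T\times\{lh\}\big)
\]
that sends $(v_1,\ldots,v_q)$ to the restrictions of $v_{l+1}-v_l$ to $T\times\{lh\}$, where $v_0=v_{q+1}=0$. An element of its kernel glues to a compactly supported, locally constant function that vanishes on both end faces. So the kernel embeds in $\mathcal H(T\times(0,qh))$. Comparing dimensions by (a), and using translation invariance, we get
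\[
q\,\E\, b(T\times[0,h])\le(q+1)\,\E\, b(T)+\E\, b(T\times(0,qh)).
\]
Divide by $q|Q|$ and let $q\to\infty$. This gives $\alpha(i+1,j)\le\alpha(i,j)+h\,\alpha(i,j+1)$, and by induction
\begin{equation}\label{eq:binom}
\alpha(m,j)\le\sum_{l=0}^m\binom mlh^lN_{j+l}(A,B)\le\sum_{l\ge0}\frac{(mh)^l}{l!}N_{j+l}(A,B).
\end{equation}

{\em The image of a small cube.} Let $0<\eps<r-s$ and $h=\sqrt{2\pi}(s+\eps)/m$. Write the section as $X(z,w)$, with $z\in\R^j$ and $w\in\R^m$. We claim that conditionally on $X(\cdot,0)$, with probability tending to $1$ as $m\to\infty$,
\begin{equation}\label{eq:ball}
\{X(z,0)\}^{s}\subseteq X\big(\{z\}\times[0,h]^m\big)\subseteq\{X(z,0)\}^{s+2\eps}
\qquad\text{for all }z.
\end{equation}
If $g_1,\ldots,g_m$ are independent standard Gaussian vectors, the convex set $\sum_i[0,h]g_i$ has support function $\theta\mapsto h\sum_i(g_i\cdot\theta)_+$. By the law of large numbers, this tends to $s+\eps$ uniformly on the unit sphere. The claim follows in (U) and (L).

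In (G) we have $X(z,w)=\widetilde X(w)\chi(z)$, where $\chi(z)\in\R^{2^j}$ is a unit vector and $\widetilde X$ is a section with values in the Euclidean space of $n\times2^j$ matrices. Multiplication by a unit vector maps balls onto balls of the same radius. So it suffices to treat $j=0$, in an arbitrary fixed dimension. Put $v_i=\tan w_i\in[0,\tan h]$. Then
\[
X(w)=\Big(\prod_i\cos w_i\Big)\Big(x+\sum_iv_ig_{\{i\}}+\sum_{|I|\ge2}g_I\prod_{i\in I}v_i\Big).
\]
The first factor is $1-O(1/m)$. The last sum is affine in each $v_i$, so its norm is largest at one of the $2^m$ vertices. At a vertex, its coordinates are centered Gaussians of variance at most $\sum_{l\ge2}\binom ml\tan^{2l}h=O(m^{-2})$. Its expected maximal norm is therefore $O(m^{-1/2})$. Hence
\[
X(w)=x+\sum_iv_ig_{\{i\}}+\Delta(v),
\]
where $\Delta$ is continuous and $\sup|\Delta|\to0$ in probability. Also, $\sum_i[0,\tan h]g_{\{i\}}$ tends to the ball of radius $s+\eps$. This gives the second inclusion in \eqref{eq:ball}.

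For the first inclusion, observe that with probability tending to $1$, the convex set
\[
\Big\{v'\in[0,\tan h]^m:\ \sum_iv_i'g_{\{i\}}=y-\Delta(v)\Big\}
\]
is nonempty for all $v$ and all $|y|\le s$. As a function of $v$ it has a closed graph. Kakutani's fixed point theorem then provides a $w$ with $X(w)=x+y$.

{\em Passing to the limit.} Fix $Q$ and $X(\cdot,0)$, and suppose that $b(Q;A^s,B^s)\ge q$. Take $O_1,\ldots,O_q\subseteq Q$ as in (b). By compactness, for all small $\eps$ their boundaries miss the preimage of $A^{s+2\eps}$, and their closures miss the preimage of $B^{s+2\eps}$. On the event \eqref{eq:ball}, the sets $O_i\times[0,h]^m$ then show that $b(Q\times[0,h]^m)\ge q$. Thus
\[
b(Q;A^s,B^s)\le\liminf_{\eps\to0}\,\liminf_{m\to\infty}\,\E\big[b(Q\times[0,h]^m)\mid X(\cdot,0)\big].
\]
Fatou's lemma and \eqref{eq:binom} give
\[
N_j(A^s,B^s)\le\sum_{l\ge0}\frac{(\sqrt{2\pi}\,r)^l}{l!}N_{j+l}(A,B),
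\]
which is the first assertion. The second follows from $\sum_j\binom ij=2^i$.
\end{proof}

It follows that, up to a second-order error, neighborhoods of $A$ grow at most linearly, and that this remains true after any closed region is removed.

\begin{lemma}\label{lem:growth}
For closed $A,B$ and $0<r'\le r$,
\[
\mu(A^r\setminus B^r)\le\frac{3r}{r'}\,\mu(A^{r'}\setminus B)+H_A(r).
\]
\end{lemma}

\begin{proof}
Let $0<s<r'$. Then $A^r\setminus B^r\subseteq(A^s)^{r-s}\setminus B^{r-s}$. Apply Lemma~\ref{lem:dilate} with $j=0$ to the pair $(A^s,B)$, and use \eqref{eq:H}:
\begin{equation}\label{eq:growth}
\mu(A^r\setminus B^r)\le\mu(A^{r'}\setminus B)+rV_1(A^s,B)+H_A(r).
\end{equation}
Each component counted by $N_1(A^s,B)$ has a right endpoint $z$, at which $d_A(X(z))=s$ and $X(z)\notin B$. The area formula for the Lipschitz function $d_A\circ X$ therefore gives
\[
\int_0^{r'}N_1(A^s,B)\d s
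\le\E\int_0^1|(d_A\circ X)'(z)|\,\mathbf 1[X(z)\in A^{r'}\setminus B]\d z
\le\sqrt{2/\pi}\;\mu(A^{r'}\setminus B).
\]
In the last step we used that $|\nabla d_A|\le1$ almost everywhere, and that $X'(z)$ is standard Gaussian given $X(z)$. Averaging \eqref{eq:growth} over $s$ yields the factor $1+2r/r'\le3r/r'$.
\end{proof}

From now on $R=20r$. We call $r>0$ {\em admissible} if we are in (U) or (L), or if we are in (G) and $r\le1/32$. In the latter case $2R<\pi/2$. The {\em visibility} of $A$ from $x$ at scale $r$ is
\[
u_{A,r}(x)=\frac1R\int_R^{2R}\P_x\Big(X\big(\{a\}\times[-a,a]\big)\cap A\ne\emptyset\Big)\d a.
\]
Under $\P_x$, the curve $X(a,\cdot)$ is a section through $X(a,0)$ with an independent Gaussian velocity. By \eqref{eq:twopoint}, the integrand is $P_\tau$ applied to a $[0,1]$-valued function, for some $\tau\ge R^2$. So by \eqref{eq:smooth},
\begin{equation}\label{eq:ulip}
u_{A,r}\text{ is }\frac1{40r}\text{-Lipschitz for admissible }r.
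\end{equation}

Next, we show that the points of $A$ with low visibility form a set of small capacity. The proof uses the second moment method, in the manner of the Marstrand--Mattila slicing theorems \cite[Chapter 10]{Mattila}.

\begin{lemma}\label{lem:capacity}
Let $A$ be closed, let $r$ be admissible with $H_A(r)<\infty$, and let $\Gamma\subseteq A\cap\{u_{A,r}\le1/10\}$ be compact. There is a measurable $\psi:\Omega\to[0,1]$, equal to $1$ on a neighborhood of $\Gamma$, such that
\[
\norm{\psi}_2^2\le CH_A(r),
\qquad
\norm{\psi-P_\tau\psi}_2^2\le CH_A(r)\frac{\tau}{r^2}\quad\text{for all }\tau>0.
\]
\end{lemma}

\begin{proof}
We may assume $\Gamma\ne\emptyset$. As $\eps\downarrow0$, the continuous functions $u_{A^\eps,r}$ decrease to $u_{A,r}$. By Dini's theorem there are an $\eps\in(0,r)$ and a bounded open set $U$ such that
\[
\Gamma\subseteq U\subseteq A^\eps\cap\{u_{A^\eps,r}<1/8\}.
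\]
Let $X$ have two parameters, and let $\mathcal W$ be the event that $X^{-1}(A^\eps)$ has a compact component inside $(-3R,3R)^2$. By \eqref{eq:Vdef} and \eqref{eq:H},
\[
\P(\mathcal W)\le36R^2N_2(A^\eps)\le CH_A(r).
\]
Fix $z\in[-R,R]^2$, condition on $X(z)=y\in U$, and choose $a$ uniformly in $[R,2R]$. Each side of the square $z+[-a,a]^2$ meets $X^{-1}(A^\eps)$ with probability less than $1/8$. If no side does, then the square encloses the component of $z$. Hence $\mathcal W$ has conditional probability at least $1/2$.

Let $\zeta\in L^2(\mu)$ be a probability density that vanishes off $U$, and put $Z=\int_{[-R,R]^2}\zeta(X(z))\d z$. By the previous paragraph, $\E[Z\mathbf 1_{\mathcal W}]\ge2R^2$. On the other hand, $\langle\zeta,P_\tau\zeta\rangle$ is nonnegative and nonincreasing in $\tau$. So \eqref{eq:twopoint} and polar coordinates give
\[
\E Z^2\le4\pi R^2\int_0^{8R^2}\langle\zeta,P_\tau\zeta\rangle\d\tau
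\le CR^2\int_0^\infty e^{-\tau/R^2}\langle\zeta,P_\tau\zeta\rangle\d\tau
=CR^4\norm{J\zeta}_2^2,
\]
where $J=(1+R^2\mathcal L)^{-1/2}$. By the Cauchy--Schwarz inequality, every such $\zeta$ satisfies
\[
1\le\beta\norm{J\zeta}_2^2,\qquad\text{where }\beta=CH_A(r).
\]

Let $v$ be the element of least norm in the closure of the convex set of all these $J\zeta$. Then $\langle v,J\zeta\rangle\ge\norm v_2^2\ge1/\beta$. The function $\widetilde\psi=Jv/\norm v_2^2$ thus satisfies $\langle\widetilde\psi,\zeta\rangle\ge1$ for every $\zeta$, so $\widetilde\psi\ge1$ almost everywhere on $U$. By the spectral theorem,
\[
\norm{\widetilde\psi}_2^2\le\beta,
\qquad
\langle\widetilde\psi,(1-P_\tau)\widetilde\psi\rangle
\le\beta\sup_{\lambda\ge0}\frac{1-e^{-\tau\lambda}}{1+R^2\lambda}\le\frac{\beta\tau}{R^2}.
\]
Let $\psi$ be $\widetilde\psi$ clipped to $[0,1]$, and modified on a null set so that it equals $1$ on $U$. Clipping preserves both bounds, since
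\[
\langle\psi,(1-P_\tau)\psi\rangle=\frac12\iint(\psi(x)-\psi(y))^2\,P_\tau(x,\mathrm dy)\d\mu(x).
\]
Finally, $\norm{\psi-P_\tau\psi}_2^2\le\langle\psi,(1-P_\tau)\psi\rangle$, because the spectrum of $1-P_\tau$ lies in $[0,1]$.
\end{proof}

In high dimension, a set of small capacity can have a very large neighborhood. Lemma~\ref{lem:growth} rules this out here. Its loss is linear in the ratio of scales, whereas the gain in Lemma~\ref{lem:capacity} is quadratic. The resulting statement serves as a dimension-free replacement for the local lower bound on variations in the classical theory \cite{Ivanov,YC}.

\begin{lemma}\label{lem:visible}
For closed $A$ and admissible $r$,
\[
\mu\big(A^r\cap\{u_{A,r}<1/20\}\big)\le CH_A(r).
\]
\end{lemma}

\begin{proof}
Write $u=u_{A,r}$ and $H=H_A(r)$, and assume $H<\infty$. For a large $L$, put
\[
B=\{u\ge1/10\}\cup\{|x|\ge L\},
\qquad
\Gamma=A\cap\{u\le1/10\}\cap\{|x|\le L\}.
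\]
In (U), omit the sets involving $L$. Then $A\subseteq\Gamma\cup B$. Take $\psi$ from Lemma~\ref{lem:capacity}, and for $k\ge0$ define
\[
r_k=2^{-7k}r,\qquad\eta_k=2^{-k-3},\qquad\lambda_k=\tfrac34-4\eta_k,\qquad\psi_k=P_{(r_k/\eta_k)^2}\psi.
\]
Thus $\lambda_0=1/4$ and $\lambda_{k+1}=\lambda_k+2\eta_k$. Consider the sets
\[
D_k=(A^{r_k}\setminus B^{2r_k})\cap\{\psi_k<\lambda_k\},
\qquad
B_k=B^{r_k}\cup\{\psi_k\ge\lambda_k+\eta_k\}.
\]
By \eqref{eq:smooth}, $\psi_k$ changes by at most $\eta_k$ over a distance $r_k$. Hence $D_k\subseteq A^{r_k}\setminus B_k^{r_k}$, and Lemma~\ref{lem:growth} gives
\[
\mu(D_k)\le2^9\mu(A^{r_{k+1}}\setminus B_k)+2^{-14k}H.
\]
A point of $A^{r_{k+1}}\setminus B_k$ lies outside $B^{2r_{k+1}}$. So it either belongs to $D_{k+1}$ or satisfies $\psi_{k+1}-\psi_k>\eta_k$. By Chebyshev's inequality and Lemma~\ref{lem:capacity}, the points of the second kind have measure at most
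\[
\eta_k^{-2}\norm{\psi_{k+1}-\psi_k}_2^2\le CH\frac{r_k^2}{r^2\eta_k^4}\le C2^{-10k}H.
\]
We conclude that
\begin{equation}\label{eq:recursion}
\mu(D_k)\le2^9\mu(D_{k+1})+C2^{-10k}H.
\end{equation}

Now $D_k\subseteq\Gamma^{r_k}$, and $\psi_k\to1$ uniformly on a neighborhood of $\Gamma$. Therefore $D_k$ is empty for large $k$, and iterating \eqref{eq:recursion} yields $\mu(D_0)\le CH\sum_k2^{-k}$. It follows that
\[
\mu(A^r\setminus B^{2r})\le\mu(D_0)+\mu(\psi_0\ge1/4)\le\mu(D_0)+16\norm\psi_2^2\le CH.
\]
By \eqref{eq:ulip}, a point with $u(x)<1/20$ and $|x|<L-2r$ lies outside $B^{2r}$. Letting $L\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{sec:tail}

Write $A_s=f^{-1}(s)$, and assume $V_1(f)<\infty$. All but countably many $A_s$ are $\mu$-null. The preimage of a null $A_s$ under almost every one-parameter section is a null set, so its components are points. By Banach's indicatrix theorem, the variation of a continuous univariate function is the integral over $s$ of the number of preimages of $s$. Hence
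\begin{equation}\label{eq:V1}
\E\,V_0^1(f\circ X)=\frac{V_1(f)}{\sqrt{2\pi}}.
\end{equation}

Now let $X$ have two parameters, and put $F=f\circ X$. Let $\xi_1$ be the variation measure of $F(\cdot,0)$ on $\R$. Let $\xi_2$ be the measure on $\R^2$ obtained by integrating over $a$ the variation measures of $F(a,\cdot)$. Both are stationary, and $\E\,\xi_i([0,1]^i)=V_1(f)/\sqrt{2\pi}$. For a measure $\xi$ on $\R^i$ put
\[
M\xi=\sup_{a>0}\frac{\xi([-a,a]^i)}{(2a)^i},
\]
and let $M=\max(M\xi_1,M\xi_2)$. For stationary $\xi$, Wiener's maximal inequality \cite{Wiener} states that
\begin{equation}\label{eq:wiener}
\P(M\xi>\lambda)\le\frac{3^i}{\lambda}\,\E\,\xi([0,1]^i).
\end{equation}
(Restrict to $a\le a_0$, apply the Hardy--Littlewood inequality on $[0,L]^i$, integrate against $\P$, and divide by $L^i$. Then let $L\to\infty$ and $a_0\to\infty$. This also works when $\P$ is $\sigma$-finite.)

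For $k\ge2$, let $\delta_k=2^{-k}$ and $r_k=4\delta_k/t$. Let $\Sigma_k$ be the set of $x$ for which some $y$ satisfies
\[
|f(y)-f(x)|>t\rho(x,y)
\qquad\text{and}\qquad
2\delta_k<|f(y)-f(x)|\le4\delta_k.
\]
Then $\{\La_f>t\}=\bigcup_{k\ge2}\Sigma_k$. We claim that if $r_{k_0}$ is admissible, then
\begin{equation}\label{eq:key}
\mu\Big(\bigcup_{k\ge k_0}\Sigma_k\Big)\le40\,\P(M>2^{-17}t)+C2^{k_0}\sum_{j\ge2}(2r_{k_0})^jV_j(f).
\end{equation}

By averaging over $\theta_k\in(0,\delta_k)$, choose for each $k\geq k_0$ a grid of levels $\mathcal S_k=(\theta_k+\delta_k\Z)\cap(0,1)$ such that
\[
\sum_{s\in\mathcal S_k}H_{A_s}(r_k)\le2^k\sum_{j\ge2}(2r_k)^jV_j(f).
\]
Call $x$ {\em exceptional} if $x\in A_s^{r_k}$ and $u_{A_s,r_k}(x)<1/20$ for some $k\ge k_0$ and some $s\in\mathcal S_k$. The right side of the last display at least halves when $k$ increases by one. So by Lemma~\ref{lem:visible}, the measure of the exceptional points is bounded by the last term of \eqref{eq:key}.

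Suppose that $x\in\Sigma_k$, with $k\ge k_0$, is not exceptional. Take $y$ as in the definition of $\Sigma_k$. Some $s\in\mathcal S_k$ lies between $f(x)$ and $f(y)$ and satisfies $|s-f(x)|\ge\delta_k$. A shortest segment from $x$ to $y$ meets $A_s$, so $x\in A_s^{r_k}$. Therefore $u_{A_s,r_k}(x)\ge1/20$.

Put $R=20r_k=80\delta_k/t$. With $\P_x$-probability at least $1/40$, the set of $a\in[R,2R]$ for which $F$ takes the value $s$ on $\{a\}\times[-a,a]$ has length at least $R/40$. Since $F(0,0)=f(x)$, each such $a$ satisfies
\[
V_0^{2R}\big(F(\cdot,0)\big)+V_{-2R}^{2R}\big(F(a,\cdot)\big)\ge\delta_k.
\]
On this event, either $\xi_1([-2R,2R])\ge\delta_k/2$ or $\xi_2([-2R,2R]^2)\ge R\delta_k/80$. In both cases,
\[
M\ge\frac{\delta_k}{1280R}>2^{-17}t.
\]
Thus $\P_x(M>2^{-17}t)\ge1/40$, a conclusion in which $k$ no longer appears. Integrating over $x$ proves \eqref{eq:key}.

Take $k_0=7$. Then $r_7=1/(32t)$ is admissible, and \eqref{eq:wiener} bounds the right side of \eqref{eq:key} by $C\sum_{j\ge1}V_j(f)t^{-j}$.

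It remains to treat $k\le6$. For every $\theta$, a point of such a $\Sigma_k$ is at distance less than $1/t$ from $A_s$ for some $s\in(\theta+\delta_6\Z)\cap(0,1)$. By Lemma~\ref{lem:dilate},
\[
\mu(d_{A_s}<1/t)\le\sum_{j\ge0}V_j(A_s)t^{-j}.
\]
Since $V_0(A_s)=0$ for almost every $s$, averaging over $\theta$ gives $\mu(\bigcup_{k\le6}\Sigma_k)\le2^6\sum_{j\ge1}V_j(f)t^{-j}$. \hfill$\square$

\paragraph{Tightness.}
In (U), fix $j\in[n]$ and $t\ge2$. Let $\ell(x)$ be the distance from $(x_1,\ldots,x_j)$ to the center of $[0,1]^j$, and let $f=(1-\ell/\eps)_+$. The last $n-j$ coordinates do not affect the variations. Each level set lifts to a lattice of small disjoint spheres in $\R^j$, one per unit volume, so \eqref{eq:classical} applies to a single sphere in $\R^j$. It gives $V_i(f)=O(\eps)$ for $i<j$ and $V_i(f)=0$ for $i>j$. It also gives $V_j(f)=\kappa_j$, or $2\kappa_1$ if $j=1$.

On the other hand, $\La_f\ge1/\ell$ wherever $\ell\ge\eps$, so $\mu(\La_f>t)\ge\kappa_j(t^{-j}-\eps^j)$. As $\eps\to0$, only the $j$th term of the sum survives, and it matches this lower bound within a factor of $2$.

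\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The weak average does not change if $\La_f\ge t$ is replaced by $\La_f>t$. Let $K=K(f)$. For $t\le2K$ we have $t\,\mu(\La_f>t)\le2K$. For $t>2K$, Theorem~\ref{thm:tail} gives
\[
t\,\mu(\La_f>t)\le C\big(2V(f)+2K^2/t\big)\le C\big(2V(f)+K\big).
\]
This proves the first inequality.

For the second, assume $\sa f<\infty$. By Stepanov's theorem, $f$ is differentiable almost everywhere, and clearly $|\nabla f|\le\La_f$. Let $X$ have one parameter, and let $F=f\circ X$ on $[0,1]$. Then $\La_F\le\norm{X}_{\mathrm{Lip}}\,\La_f\circ X$, which is almost surely integrable. The right half of \eqref{eq:EK}, applied on subintervals, gives $|F(a')-F(a)|\le\int_a^{a'}\La_F$. So $F$ is absolutely continuous, and by \eqref{eq:V1},
\[
V(f)=\sqrt{\pi/2}\;\E\int_0^1|F'(z)|\d z=\int|\nabla f|\d\mu\le\sa f.
\]
The two equalities also hold for every locally Lipschitz $f$. \hfill$\square$

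\paragraph{Remark.}
In a general metric probability space, bounds for the individual levels do not control $\wa f$. For each $k\in[N]$, take $2^k$ pairs of points, each pair of mass $2^{-k}/N$. Let the two points of the $i$th pair be at distance $2^{-k}$, and let $f$ take the values $(i-1)2^{-k}$ and $i2^{-k}$ on them. Let all other distances equal $N$. Then $\La_f\equiv1$, so $\wa f=1$. A threshold splits at most one pair for each $k$, so $\wa{\mathbf 1[f>s]}\le2/N$ for every $s$.

\subsection{Proof of Theorem~\ref{thm:strong}}

We may assume $\int|\nabla f|\d\mu<\infty$. Since $f$ is locally Lipschitz, $\xi_i$ has density $|\partial_iF|$. At each point this density is distributed as $|\nabla f(x)|\,|\gamma|$, where $x\sim\mu$ and $\gamma$ is an independent standard normal variable. Let $\Phi(a)=\min(a,a^2)$. Apply \eqref{eq:wiener} to the part of $\xi_i$ where the density exceeds $\lambda/2$. This gives
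\[
\P(M\xi_i>\lambda)\le C\,\E\,\Phi(|\partial_iF(0)|/\lambda)\le C\int\Phi(|\nabla f|/\lambda)\d\mu,
\]
where we used $\Phi(a|\gamma|)\le\Phi(a)\max(|\gamma|,\gamma^2)$. For $t\ge32K$, the radius $r_2=1/t$ is admissible. So \eqref{eq:key} with $k_0=2$ yields
\begin{equation}\label{eq:refined}
\mu(\La_f>t)\le C\int\Phi(|\nabla f|/t)\d\mu+\frac{CK^2}{t^2},\qquad t\ge32K.
\end{equation}
For $a\ge0$ and $1<p<2$,
\[
\int_K^\infty\Phi(a/t)\d t\le2a\log(e+a/K),
\qquad
\int_0^\infty t^{p-1}\Phi(a/t)\d t=\frac{a^p}{(p-1)(2-p)}.
\]
Both upper bounds now follow by integrating the tail of $\La_f$, using \eqref{eq:refined} for $t\ge32K$ and the bound $1$ for smaller $t$. The lower bound holds because $|\nabla f|\le\La_f$.

For $p=2$, take the function $(1-\ell/\eps)_+$ from Section~\ref{sec:tail}, with $j=n=2$. Then $K(f)=\norm{\nabla f}_2=\sqrt\pi$, while $\norm{\La_f}_2^2\ge2\pi\log(1/(2\eps))$. \hfill$\square$

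\subsection{Proof of Theorem~\ref{thm:models}}

Both classes of functions $G$ are closed under affine changes of the input. By conditioning on $Y$ and rescaling, it suffices to bound $t\,\mu(\La_{\phi\circ G}>t)$ in (G), with $V_{-\infty}^\infty(\phi)=1$.

As in \cite{EK}, replacing $\phi(a)$ by $V_{-\infty}^a(\phi)$ can only increase the local slope. So we may assume that $\phi:\R\to[0,1]$ is nondecreasing. Such a $\phi$ is a pointwise limit of continuous nondecreasing functions $\phi_m:\R\to[0,1]$. To obtain them, interpolate linearly on increasing finite sets whose union is dense and contains all the jumps. Since $\La_{\phi\circ G}\le\liminf_m\La_{\phi_m\circ G}$, Fatou's lemma allows us to assume that $\phi$ is continuous. Then all but countably many level sets of $\phi\circ G$ are either empty or of the form $G^{-1}(a)$.

The section $X$ descends to the torus $\mathbb T^j=(\R/2\pi\Z)^j$. Suppose that for some $L\ge1$, and for all $j$, $a$ and $X$,
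\begin{equation}\label{eq:count}
b_0\big(\{z\in\mathbb T^j:G(X(z))=a\}\big)\le(Lj)^j.
\end{equation}
These sets are semialgebraic, and so locally path connected. The components in $\R^j$ that lie over a given component in $\mathbb T^j$ are therefore lattice translates of one another. Averaging over translates of $Q$ gives $N_j(G^{-1}(a))\le(Lj/2\pi)^j$, and hence $V_j(\phi\circ G)\le(eL)^j$ for all $j\ge1$. Theorem~\ref{thm:main} then gives $\wa{\phi\circ G}\le CL$.

To prove \eqref{eq:count}, we use two classical bounds for real polynomials of degree at most $d$ in $j$ variables.
\begin{itemize}
\item The common zero set of finitely many of them has at most $d(2d-1)^{j-1}$ components \cite{Milnor}.
\item Any $w\ge j$ of them realize at most $(8edw/j)^j$ sign vectors in $\{-,0,+\}^w$ (\cite{Warren}; see \cite{GJ} for this form).
\end{itemize}
Split $\mathbb T^j$ into $2^j$ pieces according to which coordinates equal $\pi$, and parametrize the other coordinates by $\tan(z_i/2)$. On each piece, a polynomial of degree $k$ in $X(z)$ becomes a polynomial of degree at most $2kj$ divided by a positive function. We obtain the following.
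\begin{itemize}
\item[(i)] The common zero set in $\mathbb T^j$ of finitely many polynomials of degree at most $k$ in $X(z)$ has at most $(8kj)^j$ components.
\item[(ii)] Any $w$ affine functions of $X(z)$ realize at most $(32ew)^j$ sign vectors on $\mathbb T^j$. For $w<j$, this follows from the trivial bound $3^w$.
\end{itemize}

\subsubsection{Polynomials}

By (i), the bound \eqref{eq:count} holds with $L=8k$.

For tightness, take $Y=0$ and, by scaling, $\sigma=1$. A $\{0,1\}$-valued function of $x_1$ with $q$ jumps in $[0,1]$ has weak average at least $q/3$. Indeed, its slope is at least $t$ within distance $1/t$ of each jump, and the Gaussian density exceeds $1/6$ near $[0,1]$. Now take $\phi(a)=\mathbf 1[a>0]$, and let $G$ be a polynomial in $x_1$ with $k$ simple roots in $(0,1)$. \hfill$\square$

\subsubsection{ReLU networks}

The {\em pattern} of $z$ is the vector of signs of all the hidden pre-activations at the input $X(z)$. Once the signs in the earlier layers are fixed, the pre-activations of the next layer are affine functions of the input. By (ii), at most $\prod_i(32ew_i)^j$ patterns occur on $\mathbb T^j$.

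A pattern $\omega$ determines affine formulas for all the pre-activations and for $G$. Let $Z_\omega\subseteq\mathbb T^j$ be the set on which the formulas for the units with sign $0$ vanish and the formula for $G$ equals $a$. By (i), it has at most $(8j)^j$ components. The points of $Z_\omega$ whose pattern is $\omega$ form a relatively open subset $O_\omega$, and $G\circ X=a$ there.

We claim that each component $\Gamma$ of $\{G\circ X=a\}$ contains a whole component of $Z_\omega$, for some pattern $\omega$ that occurs. Choose $z\in\Gamma$ whose pattern $\omega$ has as many zeros as possible, and let $O$ be the component of $O_\omega$ containing $z$. Then $O\subseteq\Gamma$, and $O$ is open in $Z_\omega$ by local connectedness. A limit point of $O$ lies in $\Gamma$, and its pattern can differ from $\omega$ only by additional zeros. By the choice of $z$ there are none, so $O$ is also closed. This proves the claim.

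Hence \eqref{eq:count} holds with $L=8\prod_i(32ew_i)$, which gives the stated bound.

For tightness we use the folding construction of \cite{MPCB}. A layer of $w$ units computes a zigzag on $[0,1]$ with $w$ linear pieces, each mapping onto $[0,1]$. The composition of $D$ such layers, applied to $x_1$, crosses the level $1/2$ exactly $w_1\cdots w_D$ times in $[0,1]$. With $\phi(a)=\mathbf 1[a>1/2]$, the weak average is at least $w_1\cdots w_D/3$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AGK}
Y.~Ashlagi, L.-A.~Gottlieb and A.~Kontorovich.
Functions with average smoothness: structure, algorithms, and learning.
{\em J. Mach. Learn. Res.}, 25(117):1--54, 2024. Section numbers refer to arXiv:2007.06283.

\bibitem{BL}
S.~Basu and A.~Lerario.
Hausdorff approximations and volume of tubes of singular algebraic sets.
arXiv:2104.05053, 2021.

\bibitem{BPPPSS}
L.~Buhovsky, J.~Payette, I.~Polterovich, L.~Polterovich, E.~Shelukhin and V.~Stojisavljevi\'c.
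Coarse nodal count and topological persistence.
arXiv:2206.06347, 2022.

\bibitem{EK}
A.~Elperin and A.~Kontorovich.
Bounded variation separates weak and strong average Lipschitz.
arXiv:2506.16930, 2025.

\bibitem{FY}
O.~Friedland and Y.~Yomdin.
Vitushkin-type theorems.
In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116. Springer, 2014.

\bibitem{GJ}
P.~Goldberg and M.~Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
{\em Machine Learning}, 18:131--148, 1995.

\bibitem{HKK23}
S.~Hanneke, A.~Kontorovich and G.~Kornowski.
Near-optimal learning with average H\"older smoothness.
In {\em NeurIPS}, 2023.

\bibitem{HKK24}
S.~Hanneke, A.~Kontorovich and G.~Kornowski.
Efficient agnostic learning with average smoothness.
In {\em Algorithmic Learning Theory}, PMLR 237:719--731, 2024.

\bibitem{Ivanov}
L.~D.~Ivanov.
{\em Variations of Sets and Functions} (in Russian). Nauka, Moscow, 1975.

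\bibitem{Kane}
D.~M.~Kane.
The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions.
{\em Comput. Complexity}, 20:389--412, 2011.

\bibitem{KM}
Z.~Kelley and R.~Meka.
Random restrictions and PRGs for PTFs in Gaussian space.
arXiv:2103.14134, 2021.

\bibitem{Kronrod}
A.~S.~Kronrod.
On functions of two variables (in Russian).
{\em Uspekhi Mat. Nauk}, 5(1):24--134, 1950.

\bibitem{LL}
P.~Lezeau and M.~Lotz.
Tubular neighbourhoods of Pfaffian sets and applications to neural networks.
arXiv:2607.08370, 2026.

\bibitem{Mattila}
P.~Mattila.
{\em Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{Milnor}
J.~Milnor.
On the Betti numbers of real varieties.
{\em Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{MPCB}
G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio.
On the number of linear regions of deep neural networks.
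In {\em NeurIPS}, 2014.

\bibitem{Pisier}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In {\em Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem{Vitushkin}
A.~G.~Vitushkin.
{\em On Multidimensional Variations} (in Russian). Gostekhizdat, Moscow, 1955.

\bibitem{Warren}
H.~E.~Warren.
Lower bounds for approximation by nonlinear manifolds.
{\em Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{Wiener}
N.~Wiener.
The ergodic theorem.
{\em Duke Math. J.}, 5:1--18, 1939.

\bibitem{YC}
Y.~Yomdin and G.~Comte.
{\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834. Springer, 2004.

\bibitem{Zhilova}
M.~Zhilova.
Sharp Berry--Esseen inequalities over ellipsoids.
arXiv:2612.00195, 2026.

\end{thebibliography}

\end{document}
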